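\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1}.}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Ne}{\mathit{Ne}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\title{Look Up, Mix, Look Up: A Short Proof of Universal Approximation\\
with Multi-hop Attention Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Transformers let each token attend only to its neighbors in a graph.
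The Diffuser model of Feng, Li, Jiang and Ying spreads this attention over
several hops, and its main theorem says that it approximates every continuous
sequence-to-sequence function on a compact set in $L^q$. We give a short,
self-contained proof. The approximating network applies a scalar lookup to
every entry, then a fixed linear map, then a second scalar lookup. The
contextual mapping, which is the hard step of earlier proofs, reduces to the
fact that a nonzero polynomial has finitely many roots. The argument needs no
hardmax limit, no extra embedding coordinate and no earlier approximation
theorem. It works with one head of size one and one hidden neuron, in every
token dimension, and for every number of diffusion steps. It also uses the
smallest possible number of attention layers.
\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} compare all pairs of tokens, at a cost quadratic
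in the sequence length $n$. Sparse Transformers keep only the pairs given by a
graph, and Diffuser \citep{feng} recovers distant interactions by running $K$
steps of diffusion on that graph inside each layer. Theorem~1 of \citet{feng}
states that this model is a universal approximator. Its proof follows
\citet{yun-dense,yun-sparse}: quantize the input, give every token of every
quantized sequence its own identifier (a \emph{contextual mapping}), and send
the identifiers to the desired outputs. Three difficulties make this plan long
to carry out.

\xhdr{Construction of identifiers}
Identifiers are built by selective shifts along a Hamiltonian path, and their
magnitudes must be tracked to exclude collisions. With diffusion, the tracking
runs through every diffusion step. The argument of \citet{feng} assumes along
the way that $K$ exceeds $n$ and that one token is global, although the theorem
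states neither condition.

\xhdr{Return from a modified network}
Selective shifts use hardmax, and quantization uses discontinuous activations.
A separate argument has to replace these by softmax and ReLU and to control the
error through all the layers.

\xhdr{No spare coordinates}
A token in $\R^d$ stays in $\R^d$ throughout the network. There is no room to
copy the whole sequence into one token and apply a classical approximation
theorem there.

\xhdr{Proposed work}
We avoid all three difficulties with networks of the form
\begin{equation}\label{eq:form}
  g(X)=\psi\bigl(B\,\varphi(X+E)\bigr).
\end{equation}
Here $E$ is the positional embedding, the functions $\varphi,\psi:\R\to\R$ act
entrywise, and $B$ is a linear map on the $dn$ entries. Attention with zero
queries and keys supplies a $B$ that is invertible and has positive
coefficients. The function $\varphi$ sends the $k$-th interval of a grid to
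$\tau^k$, so each entry of $B\varphi(X+E)$ is a polynomial in $\tau$.
\emph{Its exponents name the input cell and its coefficients name the output
position.} For all but finitely many $\tau$ these entries are therefore
distinct identifiers, and $\psi$ sends them to the desired values. One
elementary lemma on the real line realizes both $\varphi$ and $\psi$ exactly
with ReLU layers.

\section{Related Work}

\xhdr{Universality of sparse Transformers}
The plan of quantizing, identifying and memorizing is due to
\citet{yun-dense}. It was adapted to sparse patterns by \citet{yun-sparse} and
\citet{bigbird}. We keep this plan, together with its use of a positional
embedding to give different positions disjoint ranges. The closest later work
is \citet{cheng-unified}. For sparse attention without diffusion and $d\ge2$,
they already remove the Hamiltonian path and bound the number of attention
layers by the number of hops needed to connect the tokens. They also replace
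explicit identifiers by a genericity argument. Their proof builds on the
control theory of residual networks \citep{cheng-control}, on analyticity in
the attention weights, and on the behavior of attention as the keys tend to
infinity. We fix the attention weights and make the \emph{labels} generic,
which removes all three ingredients and covers $d=1$.

\xhdr{Proofs with wider networks}
For dense attention, \citet{kajitsuka} show that one softmax layer between wide
feed-forward networks suffices. \citet{alberti} and \citet{jiao} use dense
attention only to form a sum or an average between an encoder and a decoder,
and our use of attention as a linear map follows them. Recently,
\citet{defeo}, who allows masks, and \citet{hong} transferred classical
approximation theorems to Transformers by simulating ordinary networks. These
two works give stronger modes of approximation than we consider, but both
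enlarge the token dimension beyond $2d$. None of these results covers the class
studied here, where the token dimension is $d$ and the hidden width is fixed.

\xhdr{Scalar encodings and residual networks}
The shape of \eqref{eq:form}, with shifted copies of one inner function,
recalls the version of Kolmogorov's superposition theorem due to
\citet{sprecher}. Sums of powers encode sets and multisets in \citet{deepsets}
and \citet{xu}, and generic parameters give injective scalar aggregation in
\citet{amir} and \citet{bravo}. Universality of residual networks with one
hidden neuron is due to \citet{lin}; see \citet{zhou} for vector-valued
targets. Our lookup lemma is a one-dimensional statement of that kind. Its
proof uses the clipping and slope-changing operations of \citet{lin}, and it
moves the data one item at a time, as do \citet{ruiz}. Our contribution is the
reduction of the whole theorem to this scalar lemma by means of the polynomial
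identifiers. No result cited in this section is used in the proof.

\section{The Diffuser Model}

We recall the model as it is formalized in the appendix of \citet{feng}.

\subsection{Preliminaries}
An input is a matrix $X\in\R^{d\times n}$ whose columns $X_1,\dots,X_n$ are the
tokens. The attention graph $G$ is a directed graph on $[n]=\{1,\dots,n\}$,
with an edge $i\to j$ when $j$ belongs to the set $\Ne(i)$ of tokens that $i$
attends to. Let $\dist(i,j)$ be the length of a shortest directed path from $i$
to $j$, and let $\Delta=\max_{i,j}\dist(i,j)$ be the diameter. We write
$x_+=\max\{x,0\}$ for ReLU, $\ones_d$ for the all-ones column of length $d$,
and $\|\cdot\|_q$ for the entrywise $\ell^q$ norm.

\subsection{Attention Diffusion}
Fix a number of steps $K\ge1$ and a teleport probability $\alpha\in[0,1)$. A
head of size $m$ has weights $W_Q,W_K,W_V\in\R^{m\times d}$. Row $i$ of its
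attention matrix $A\in\R^{n\times n}$ is the softmax of the scores
$\langle W_QX_i,W_KX_j\rangle$ over $j\in\Ne(i)$, and is zero elsewhere. The
head computes
\begin{equation}\label{eq:iterate}
  Z^{(0)}=W_VX,\qquad Z^{(t+1)}=(1-\alpha)Z^{(t)}A^\top+\alpha Z^{(0)},
\end{equation}
and returns $Z^{(K)}=W_VX\cA^\top$, where
\begin{equation}\label{eq:diffusion}
  \cA=(1-\alpha)^KA^K+\alpha\sum_{t=0}^{K-1}(1-\alpha)^tA^t .
\end{equation}
As a convex combination of powers of $A$, the matrix $\cA$ is row-stochastic.
Ordinary sparse attention is the case $K=1$, $\alpha=0$.

\subsection{Model Architecture}
A layer with $h$ heads and hidden width $r$ consists of an attention sublayer
followed by a feed-forward sublayer:
\[
  X\mapsto X+W_O
  \begin{bmatrix}\mathrm{head}^1(X)\\ \vdots\\ \mathrm{head}^h(X)\end{bmatrix},
  \qquad
  X\mapsto X+W_2\,(W_1X+b\ones_n^\top)_+ ,
\]
with $W_O\in\R^{d\times hm}$, $W_1\in\R^{r\times d}$, $W_2\in\R^{d\times r}$
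and $b\in\R^r$. Biases are suppressed in the formulas of \citet{feng}, as in
those of \citet{yun-sparse}, but the constructions of both rely on them. We
need only the bias $b$.

The class $\cD^{h,m,r}$ consists of the maps $X\mapsto T(X+E)$, where
$E\in\R^{d\times n}$ and $T$ is a finite composition of such layers. Setting
$W_O=0$ or $W_2=0$ turns a sublayer into the identity, so sublayers may be
composed in any order. We call an attention sublayer \emph{active} if
$W_O\ne0$.

\section{Expressive Power of Diffuser}

We first state the approximation theorem. We then show that its connectivity
hypothesis and its count of attention sublayers cannot be improved.

\subsection{Universal Approximation}

\begin{theorem}\label{thm:main}
Fix integers $d,n,h,m,r,K\ge1$, a number $\alpha\in[0,1)$, and a graph
satisfying Assumption~\ref{assm} below. Let $\sD\subset\R^{d\times n}$ be
compact and $f:\sD\to\R^{d\times n}$ continuous. For all $\epsilon>0$ and
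$1\le q<\infty$, some $g\in\cD^{h,m,r}$ satisfies
\[
  d_q(f,g):=\Bigl(\int_{\sD}\|f(X)-g(X)\|_q^q\,dX\Bigr)^{1/q}\le\epsilon .
\]
Moreover, $g$ can be chosen with only $L=\max\{1,\lceil\Delta/K\rceil\}$ active
attention sublayers, whose weights do not depend on $f$, $\sD$, $q$ or
$\epsilon$.
\end{theorem}

The first assertion is Theorem~1 of \citet{feng}, for every choice of the
architecture parameters. For comparison with the second, their contextual
mapping is stated with two heads and $1/\delta+1$ attention layers on a grid of
mesh $\delta$. In the regime $K>n$ of their proof, $L=1$.

\begin{assumption}\label{assm}
The attention graph has the following properties.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item It has all self-loops: $i\in\Ne(i)$ for every $i\in[n]$.
\item It is connected: $\dist(i,j)<\infty$ for all $i,j\in[n]$.
\end{enumerate}
\end{assumption}

This is the assumption of \citet{feng} without the Hamiltonian path. We spell
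out ``connected'' in the directed sense. This is the usual notion for symmetric
patterns, and it holds whenever there is a global token, as there is in their
pattern and their proof. By Proposition~\ref{prop:lower}, the theorem is false
under any weaker reading.

Appendix~\ref{ap:main} contains the complete proof. Its main point is already
visible for $d=1$, $n=2$, $\alpha=0$ and the complete graph. If the two shifted
inputs lie in the grid intervals numbered $k_1<k_2$, then after the first
lookup and one attention sublayer the tokens hold
\[
  \tfrac54\tau^{k_1}+\tfrac14\tau^{k_2}
  \qquad\text{and}\qquad
  \tfrac14\tau^{k_1}+\tfrac54\tau^{k_2}.
\]
Each of these polynomials shows both the pair $(k_1,k_2)$ and which token holds
it.

\subsection{The Number of Attention Layers}

\begin{proposition}\label{prop:lower}
Suppose that $\dist(i,j)>KL'$ for some $i,j\in[n]$ and some integer $L'\ge0$,
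where the distance may be infinite. Then there is a continuous $f$ on
$[0,1]^{d\times n}$ such that $d_q(f,g)\ge1/4$ for all $1\le q<\infty$ and all
$g\in\cD^{h,m,r}$ with at most $L'$ active attention sublayers.
\end{proposition}

The proof, in Appendix~\ref{ap:lower}, is the standard receptive-field
argument. The need for directed connectivity was pointed out by
\citet{yun-sparse}. Together, the two results show that for $n\ge2$
universality takes exactly $\lceil\Delta/K\rceil$ active attention sublayers,
against $\Delta$ without diffusion. This makes precise the saving that
\citet{feng} attribute to diffusion.

\section{Conclusion}

Universal approximation for Diffuser follows from two scalar lookups and one
linear map, and the only properties of that map which matter are positivity and
invertibility. The same proof covers ordinary softmax Transformers, dense or
with a fixed sparse pattern. Like the original theorem, it is an existence
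result. On a grid of mesh $\delta$ it uses $O(\delta^{-dn})$ feed-forward
sublayers for fixed $d$, $n$ and $\sD$, and it gives no bound on their weights.

\appendix
\setcounter{secnumdepth}{1}

\section{Proof of Universal Approximation}\label{ap:main}

Padding the weights with zeros shows that $\cD^{1,1,1}\subset\cD^{h,m,r}$, so
we take $h=m=r=1$. Put $N=dn$, and identify $\R^{d\times n}$ with $\R^N$ by
numbering the entries in any order.

\subsection*{Step 1: Reducing the target to a finite table}

Since $\sD$ is bounded, we can choose $E$ so that every $x\in\sD+E$ satisfies
$x_1\ge0$ and $x_{v+1}\ge x_v+1$ for $1\le v<N$. For $0<\eta<\delta\le1$,
define disjoint intervals and disjoint cubes by
\[
  I_k=[k\delta,\,(k+1)\delta-\eta]\quad(k\in\mathbb{Z}),\qquad
  Q_\bk=I_{k_1}\times\dots\times I_{k_N}\quad(\bk\in\mathbb{Z}^N).
\]
Let $S$ be the finite set of $\bk$ for which $Q_\bk$ meets $\sD+E$. By the
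choice of $E$,
\begin{equation}\label{eq:order}
  0\le k_1<k_2<\dots<k_N\qquad\text{for all }\bk\in S .
\end{equation}
For $\bk\in S$, let $y^\bk\in\R^N$ be the value of $f$ at some point of
$\sD\cap(Q_\bk-E)$. Let $R>0$ bound $\|f\|_\infty$ on $\sD$. It suffices to
construct, for each $\delta$ and $\eta$, a network $g$ such that
\begin{equation}\label{eq:table}
  \|g(X)\|_\infty\le R\ \text{ for all }X,\qquad
  g(X)=y^\bk\ \text{ whenever }X+E\in Q_\bk,\ \bk\in S .
\end{equation}
Indeed, let $\omega$ be the modulus of continuity of $f$ for
$\|\cdot\|_\infty$, and let $\Gamma$ be the set of $X\in\sD$ such that $X+E$
lies in no cube. Then \eqref{eq:table} gives
\[
  d_q(f,g)^q\le N\,\omega(\delta)^q\vol(\sD)+N\,(2R)^q\vol(\Gamma).
\]
By uniform continuity, the first term is at most $\epsilon^q/2$ for small
$\delta$. Fix such a $\delta$. The set $\Gamma\subset\sD$ is covered by a fixed
number of slabs of thickness $\eta$, so the second term is at most
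$\epsilon^q/2$ for small $\eta$.

\subsection*{Step 2: Obtaining identifiers from linear diffusion}

\begin{lemma}\label{lem:mix}
A fixed stack of $L$ attention sublayers computes a linear map $x\mapsto Bx$,
where $B\in\R^{N\times N}$ is invertible and has positive entries.
\end{lemma}

\begin{proof}
Take $W_Q=W_K=0$, $W_V=\ones_d^\top$ and $W_O=\frac1{2d}\ones_d$. Then
$A_{ij}=1/|\Ne(i)|$ for $j\in\Ne(i)$, whatever the input. The sublayer is the
linear map $I+\frac12P$, where $P_{uv}=\cA_{ij}/d$ if entry $u$ belongs to
token $i$ and entry $v$ to token $j$. Put $B=(I+\frac12P)^L$.

The matrix $P$ is row-stochastic, so $\|Px\|_\infty\le\|x\|_\infty$. Hence
$I+\frac12P$ has trivial kernel, and $B$ is invertible. Since $KL\ge\Delta$ and
$G$ has all self-loops, $A^{KL}$ has positive entries. By \eqref{eq:diffusion},
so does $\cA^L$. Therefore
$B_{uv}\ge2^{-L}(P^L)_{uv}=2^{-L}(\cA^L)_{ij}/d>0$.
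\end{proof}

For $u\in[N]$ and $\bk\in S$, consider the polynomial
\[
  p_{u,\bk}(z)=\sum_{v=1}^N B_{uv}\,z^{k_v}.
\]
The coefficients $B_{uv}$ are nonzero, and the exponents increase strictly by
\eqref{eq:order}. Reading the terms in order of degree thus recovers both $\bk$
and row $u$ of $B$. That row determines $u$, because an invertible matrix has
distinct rows. So these finitely many polynomials are pairwise distinct. Fix
$\tau>0$ that is not a root of the difference of any two of them. Then
\begin{equation}\label{eq:ids}
  \text{the numbers }p_{u,\bk}(\tau),\quad u\in[N],\ \bk\in S,\quad
  \text{are pairwise distinct.}
\end{equation}

\subsection*{Step 3: Realizing the two lookups with feed-forward layers}

Call a function $\R\to\R$ a \emph{scalar network} if it is a finite composition
of maps $x\mapsto x+a(wx+b)_+$ with $a,w,b\in\R$. Let $e_\ell$ be the $\ell$-th
standard basis vector of $\R^d$. The feed-forward sublayer with
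$W_1=we_\ell^\top$, $W_2=ae_\ell$ and bias $b$ applies such a map to row $\ell$
and leaves the other rows unchanged. Hence feed-forward sublayers can apply any
scalar network to all $N$ entries.

\begin{lemma}\label{lem:lookup}
Let $J_1,\dots,J_M$ be pairwise disjoint compact intervals, possibly single
points, and let $y_1,\dots,y_M\in[-\rho,\rho]$. Some scalar network maps $\R$
into $[-\rho,\rho]$ and equals $y_j$ on $J_j$ for every $j$.
\end{lemma}

\begin{proof}
For large $C$, the map $x+(x+C)_+$ equals $2x+C$ on the intervals and carries
them to disjoint compact intervals in $(\rho,\infty)$. We now send these to
their targets, from right to left.

Let $[s,s']$ be the rightmost remaining interval and $y$ its target. Choose
$c\in(\rho,s)$ to the right of all other remaining intervals, and apply
\[
  x\mapsto x-(x-s)_+ ,\qquad\text{then}\qquad
  x\mapsto x+\frac{y-s}{s-c}\,(x-c)_+ .
\]
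The first map collapses $[s,s']$ to $s$, and the second sends $s$ to $y$. Both
fix $(-\infty,c]$ pointwise, so they move neither the other remaining intervals
nor the targets already reached. After $M$ rounds, apply
$x-(x-\rho)_+=\min\{x,\rho\}$ and then $x+(-x-\rho)_+=\max\{x,-\rho\}$.
\end{proof}

By Lemma~\ref{lem:lookup} with $\rho$ large, there is a scalar network
$\varphi$ equal to $\tau^k$ on $I_k$ for each of the finitely many $k$ that
occur as a coordinate of some $\bk\in S$. By \eqref{eq:ids} and
Lemma~\ref{lem:lookup} with $\rho=R$, there is a scalar network
$\psi:\R\to[-R,R]$ with $\psi(p_{u,\bk}(\tau))=y^\bk_u$ for all $u\in[N]$ and
$\bk\in S$. The map
\[
  g(X)=\psi\bigl(B\,\varphi(X+E)\bigr)
\]
belongs to $\cD^{1,1,1}$, and its only active attention sublayers are the $L$
sublayers of Lemma~\ref{lem:mix}. Its entries lie in $[-R,R]$. If
$X+E\in Q_\bk$ with $\bk\in S$, then entry $u$ of $g(X)$ is
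\[
  \psi\Bigl(\sum_{v=1}^NB_{uv}\tau^{k_v}\Bigr)
  =\psi\bigl(p_{u,\bk}(\tau)\bigr)=y^\bk_u .
\]
This is \eqref{eq:table}, and Theorem~\ref{thm:main} is proved.\qed

\section{Proof of the Lower Bound}\label{ap:lower}

Row $i$ of an attention matrix depends only on the tokens within distance one
from $i$. Induction on $t$ in \eqref{eq:iterate} shows that, for every $i$,
column $i$ of $Z^{(t)}$ depends only on the tokens within distance $t$ from
$i$. Feed-forward sublayers act on each token separately. Hence, if $g$ has at
most $L'$ active attention sublayers and $\dist(i,j)>KL'$, then column $i$ of
$g(X)$ does not depend on $X_j$.

Let every entry of $f(X)$ equal $X_{1,j}$. The unit cube has volume one, and
$\int_0^1|x-c|\,dx\ge1/4$ for all real $c$. Integrating first in $X_{1,j}$, we
obtain
\[
  d_q(f,g)\ge\int_{[0,1]^{d\times n}}\bigl|X_{1,j}-g(X)_{1,i}\bigr|\,dX
  \ge\frac14 .
\]
This proves Proposition~\ref{prop:lower}.\qed

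\end{document}
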